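# Active learning without weights for misspecified generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Active learning methods for misspecified models usually remove their selection bias by reweighting the data. In this paper, we ask what can be achieved when all labelled points are passed, unweighted, to the usual maximum likelihood estimator. For generalized linear models, we compute the exact local asymptotic minimax excess risk over all adaptive sampling strategies, for unit weights and more generally for weights in a given interval. When a model with scalar response is misspecified, this risk solves a Neyman allocation problem with linear balance constraints, which depend on the shape of the misspecification but not on its size. Unit weights can then beat optimal i.i.d. importance sampling by an arbitrary factor, and we characterize when they match the best possible estimator. Around a well-specified model, by contrast, no strategy with unit weights improves on random sampling in the worst case. A single algorithm with three batches attains the optimal constant in all cases, without smoothness assumptions on the regression function.

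## 1 Introduction

An active learner chooses its own training inputs. If its model is misspecified, the limit of the maximum likelihood (ML) estimator depends on that choice [1, 2]. The standard remedy is to change the estimator, through importance weights [3, 4, 5, 6] or a bias correction [7, 8]. When any estimator is allowed, the best asymptotic performance is given by Neyman allocation [9, 10, 11].

Bach [12] treats the sampling density and the weights as separate variables. He identifies two situations without asymptotic bias, namely correct specification and importance weights. Yet in his simulations the unit weighting scheme does better than the importance weighting scheme, and his consistency argument relies on a step that may move the weights back towards the importance weights. This suggests the following question: *if the weights are frozen at one, and the learner only controls which points are labelled, what is the best possible generalization performance?* The question arises whenever a labelled set is collected for a fitting routine that cannot be modified.

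Existing analyses of unweighted estimators assume that the model is correct [13, 14], assume that the sampling distribution leaves the population minimizer unchanged [15, assumption A1], or study the resulting bias [16, 17]. To our knowledge, none of them gives the optimal performance under unknown misspecification, or a strategy that attains it. In this paper, we (1) compute this performance exactly, for every prescribed range of weights, and (2) attain it with one algorithm.

We describe the models in Section 2 and the sampling strategies in Section 3. The optimal constants are given in Section 4, the algorithm in Section 5, and examples in Section 6.

## 2 Generalized linear models

The inputs are $x=(1,\xi)\in\mathbb R^d$, $d\ge2$, where $\xi$ has a Lebesgue density and a compact support with non-empty interior. We write $p_0$ for the law of $x$ and $K$ for its support. We identify a label with its sufficient statistic $y$, which lies in a compact set $\mathcal Y\subset\mathbb R^k$. For $\theta\in\mathbb R^{d\times k}$, the loss and the score are

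$$\ell(y,x,\theta)=\psi(\theta^\top x)-y^\top\theta^\top x,\qquad z(\theta)=-\nabla\ell(y,x,\theta)=x\,(y-\nabla\psi(\theta^\top x))^\top .$$

We assume that $\psi$ is $C^3$, with a bounded and everywhere positive definite Hessian. This covers logistic regression, softmax regression with a reference class, and least squares with bounded responses. The score is then Lipschitz in $\theta$, uniformly in $(x,y)$.

We regard $d\times k$ matrices as vectors of $\mathbb R^{dk}$, with inner product $\langle\cdot,\cdot\rangle$ and outer product $\otimes$, and write $\|b\|_M^2=\langle b,Mb\rangle$.

**Population estimator** Let $P(dy|x)$ be the unknown conditional law of the labels, and $E$ the expectation under $p_0(dx)P(dy|x)$. The generalization error is

$$L_P(\theta)=\Psi(\theta)-\langle\theta,E[xy^\top]\rangle,\qquad \Psi(\theta)=E\psi(\theta^\top x).$$

Let $\mathcal P$ be the set of $P$ such that $L_P$ has a minimizer $\theta_0=\theta_0(P)$ and $\Sigma(x)=\operatorname{var}(y|x)$ is uniformly positive definite. We equip $\mathcal P$ with the distance $\sup_x\|P(\cdot|x)-P'(\cdot|x)\|_{\rm TV}$. Since $\nabla\Psi$ is a $C^2$ diffeomorphism onto an open set, $\mathcal P$ is open among all conditional laws and $\theta_0$ is continuous. We write $J=\nabla^2\Psi(\theta_0)$.

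**Misspecification and noise** Let $r(x)=E[y|x]-\nabla\psi(\theta_0^\top x)$ be the residual. The score splits as $z(\theta_0)=g(x)+\varepsilon$, and we measure the noise at $x$ by $a(x)\ge0$:

$$g(x)=x\,r(x)^\top,\qquad \varepsilon=x\,(y-E[y|x])^\top,\qquad a(x)^2=E\big[\|\varepsilon\|^2_{J^{-1}}\,\big|\,x\big].$$

We have $Eg=0$, and $a$ is bounded away from zero and infinity. Both $g$ and $a$ depend continuously on $P$ in the uniform norm.

The model is *well-specified* if $r=0$ a.e. We call it *fully misspecified* if $\Gamma=E[g\otimes g]$ is invertible. For $k=1$ these are the only two cases, because $\langle u,g\rangle=(u^\top x)r(x)$ and a non-zero linear form in $x$ vanishes with probability zero.

## 3 Active learning set-up

The learner knows $p_0$ and the budget $n$, and has an infinite pool of i.i.d. inputs from $p_0$. Fix $\kappa\in[1,\infty)$ and $\lambda>0$. At step $i$, a *strategy* $\mathcal A$ selects a point $x_i$ of the pool and a weight $w_i\in[1,\kappa]$. These may be any measurable functions of the pool, the earlier labels and a random seed. The strategy then observes a fresh label $y_i\sim P(\cdot|x_i)$. The output is always

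$$\hat\theta_n=\arg\min_\theta\ \sum_{i=1}^n w_i\,\ell(y_i,x_i,\theta)+\frac\lambda2\|\theta\|^2. \tag{1}$$

This is the estimator of [12]. For $\kappa=1$ it is the ordinary penalized ML estimator, and no label may be discarded.

We measure performance by the normalized excess risk

$$R_n(\mathcal A,P)=2n\,E_{\mathcal D}\big[L_P(\hat\theta_n)-L_P(\theta_0(P))\big],$$

where $E_{\mathcal D}$ is the expectation over the data. A strategy can be tailored to one particular $P$, so we use the local minimax risk

$$\mathcal R_\kappa(P)=\lim_{\delta\to0}\ \liminf_{n\to\infty}\ \inf_{\mathcal A}\ \sup_{P'\in\mathcal B(P,\delta)}R_n(\mathcal A,P'),$$

where $\mathcal B(P,\delta)$ is the open ball of radius $\delta$ in $\mathcal P$.

The following known constants serve as benchmarks.

| Method | Asymptotic constant |
|---|---|
| Random sampling [1] | $Ea^2+E\lVert g\rVert_{J^{-1}}^2$ |
| Finely stratified proportional sampling | $Ea^2$ |
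| Best i.i.d. sampling with importance weights [3, 5] | $V^{\rm iw}=\big(E\sqrt{a^2+\lVert g\rVert_{J^{-1}}^2}\big)^2$ |
| Neyman bound for unrestricted estimators [9, 11] | $(Ea)^2$ |

## 4 Optimal generalization performance

### 4.1 Two design problems

A *design* is a pair $(q,v)$ of measurable functions on $K$, bounded away from zero and infinity, such that $Eq=1$ and $q\le v\le\kappa q$. It stands for sampling from $qp_0$ with weights $v/q$. Define

$$V_\kappa(a,g)=\inf\big\{E[a^2/q]:\ (q,v)\text{ is a design},\ E[vg]=0\big\}, \tag{2}$$

$$W_\kappa(a)=\inf\big\{E[a^2/q]:\ (q,v)\text{ is a design},\ v\text{ is constant}\big\}. \tag{3}$$

Eq. (3) imposes importance weights. Eq. (2) only imposes the $dk$ equations stating that $\theta_0$ minimizes the weighted population loss. Our main result is the following.

**Proposition 1** *For every $P\in\mathcal P$ and $\kappa\ge1$,*

$$\mathcal R_\kappa(P)=\begin{cases}V_\kappa(a,g)&\text{if the model is fully misspecified,}\\ W_\kappa(a)&\text{otherwise.}\end{cases}$$

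*Moreover, the strategy $\mathcal A^*$ of Section 5, which does not depend on $P$, satisfies*

$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{P'\in\mathcal B(P,\delta)}R_n(\mathcal A^*,P')=\mathcal R_\kappa(P)\qquad\text{for every }P\in\mathcal P.$$

It follows from the lower bounds of Propositions 2 and 3 and the upper bound of Proposition 5.

The objective in Eq. (2) is not the sandwich variance of the ML estimator under i.i.d. sampling from the design. It is the variance of a stratified estimator, which is a different function of the data. The optimal strategy uses its last few labels to move the ML estimator onto this other estimator.

### 4.2 Lower bound and duality

Let $\phi(b)=\min(b,\kappa b)$ for $b\in\mathbb R$. We call $u\in\mathbb R^{d\times k}$ *feasible* if $1+\phi(\langle u,g\rangle)\ge0$ a.e.

**Proposition 2** *(proved in Appendix A) For every $P\in\mathcal P$ and every feasible $u$,*

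$$\mathcal R_\kappa(P)\ \ge\ \Big(E\Big[a\sqrt{1+\phi(\langle u,g\rangle)}\Big]\Big)^2. \tag{4}$$

*For $u=0$, the bound also holds with any estimator in place of Eq. (1). If the model is fully misspecified, the maximum of the right-hand side over feasible $u$ is attained and equals $V_\kappa(a,g)$.*

For unit weights and a fully misspecified model, the answer to our question is therefore a finite-dimensional concave maximization:

$$\mathcal R_1(P)=\Big(\max_{u:\ 1+\langle u,g\rangle\ge0}E\Big[a\sqrt{1+\langle u,g\rangle}\Big]\Big)^2. \tag{5}$$

The proof uses the van Trees inequality [18], with a least favorable family of the kind used by Armstrong [11] for designs under given cost constraints. In our problem the constraint is forced by the estimator, and it depends on the unknown law.

### 4.3 Well-specified models

Eq. (5) does not change when $g$ is multiplied by a non-zero constant. A small residual thus constrains the design as much as a large one. Near a well-specified model, residuals of every shape are possible, and we show that a single well-chosen shape costs almost as much as imposing importance weights.

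**Proposition 3** *(proved in Appendix B) If $\Gamma$ is singular, then $\mathcal R_\kappa(P)\ge W_\kappa(a)$.*

Since $W_1(a)=Ea^2$, *at a well-specified model, random sampling is locally minimax among all adaptive strategies with unit weights.* For fixed designs, it is classical that guarding against bias requires either imitating $p_0$ or reweighting [19, 20]. Proposition 3 shows that this remains so for a learner that has enough labels to estimate the bias and react to it. It does not contradict the gains proved in [13, 14], which concern laws inside the model.

### 4.4 The price of bounded weights

We write $b_+$ and $b_-$ for the positive and negative parts of $b$.

**Proposition 4** *(proved in Appendix C)*

*(a) We have $(Ea)^2\le V_\kappa\le W_\kappa\le Ea^2$. Moreover, $W_\kappa=(Ea)^2$ if and only if $\kappa\ge\operatorname{ess\,sup}a/\operatorname{ess\,inf}a$.*

*(b) If the model is fully misspecified, then $V_\kappa=(Ea)^2$ if and only if*

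$$\kappa\ \ge\ \max_{u\ne0}\ \frac{E[a\langle u,g\rangle_+]}{E[a\langle u,g\rangle_-]}.$$

*In particular, unit weights attain the Neyman bound if and only if $E[ag]=0$.*

*(c) If the model is fully misspecified, then $V_1=Ea^2$ if and only if $a^2/Ea^2-1=\langle u,g\rangle$ a.e. for some $u$.*

Under full misspecification, unit weights therefore always improve on random sampling. They also improve on proportional stratification, except in the case described in (c).

## 5 Algorithm

Since $p_0$ has no atoms, there are nested partitions of $K$ into $2,4,8,\dots$ cells of equal probability that generate the Borel sets up to null sets. Fix such a sequence and a number $\beta\in(0,1/4)$. Let $N$ be the largest power of two not exceeding $\log n$, let $K_1,\dots,K_N$ be the corresponding cells, and let $m=N\lfloor n^{1-\beta}/N\rfloor$.

Points in $K_j$ are always drawn independently from $p_0(\cdot|K_j)$, by scanning fresh points of the pool. We write $z_i(\theta)$ for the score of the $i$-th labelled point. The *stratified estimator* of a batch with $n_j$ points in $K_j$ is the minimizer of

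$$\frac1N\sum_{j=1}^N\frac1{n_j}\sum_{i:\,x_i\in K_j}\ell(y_i,x_i,\theta), \tag{6}$$

where the inner sum runs over that batch only.

**First batch** Label $m/N$ points in each cell, with weight one, and compute their stratified estimator $\bar\theta$. Let $\hat G_j$ and $\hat\Sigma_j$ be the sample mean and covariance of the $z_i(\bar\theta)$ in $K_j$, so that $\sum_j\hat G_j=0$. Set

$$\hat a_j^2=\operatorname{tr}\big(\nabla^2\Psi(\bar\theta)^{-1}\hat\Sigma_j\big),\qquad \hat\Gamma=\frac1N\sum_j\hat G_j\otimes\hat G_j.$$

The algorithm enters the *balanced mode* if $\hat\Gamma\succcurlyeq n^{4\beta-1}I$, and the *importance mode* otherwise.

**Convex optimization problem** Solve

$$\hat V=\min\ \frac1N\sum_j\frac{\hat a_j^2}{q_j}\quad\text{subject to}\quad\frac1N\sum_jq_j=1,\quad 0<q_j\le v_j\le\kappa q_j. \tag{7}$$

In the balanced mode, add the constraint $\sum_jv_j\hat G_j=0$. In the importance mode, add the stronger constraint $v_1=\dots=v_N$. Among the solutions, take the one whose $v$ has least norm.

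**Second batch** Label $n_j=\lfloor(n-2m)q_j/N\rfloor$ points in $K_j$, with weight $v_j/q_j$. Compute the stratified estimator $\tilde\theta$ of this batch. Let $S=\sum_iw_iz_i(\tilde\theta)$, where the sum runs over the first two batches.

**Third batch** Set $\nu_j=-\langle\hat G_j,\hat\Gamma^{-1}S\rangle/m$ in the balanced mode, and $\nu_j=0$ in the importance mode. In both cases $\sum_j\nu_j=0$. Label $\lfloor m(1+\nu_j)/N\rfloor$ points in $K_j$, with weight one.

Rounding leaves at most $2N$ labels, which are spent on draws from $p_0$ with weight one. The whole remaining budget is spent in this way if a step is undefined or if some $|\nu_j|>1$. This defines $\mathcal A^*$, whose output is given by Eq. (1).

The first two batches follow the usual pilot scheme [3, 5, 10], with constraints reminiscent of balanced survey sampling [21]. The scores of the third batch add up to approximately $-S$, so that $\tilde\theta$ nearly solves Eq. (1). Choosing data to drive a fixed learner to a target is the idea of machine teaching [22], and the leading term of the gain criterion in [12] has a similar effect. Here the target is itself estimated, and the labels cannot be chosen.

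**Proposition 5** *(proved in Appendix D) Let $P_n\to P$ in $\mathcal P$, and let $g_n$ be the function $g$ associated with $P_n$.*

*(a) We have $\limsup_nR_n(\mathcal A^*,P_n)\le W_\kappa(a)$.*

*(b) Suppose that $g_n/\gamma_n\to g^*$ uniformly, where $E[g^*\otimes g^*]$ is invertible and $\gamma_nn^{1/2-2\beta}\to\infty$. Then $\limsup_nR_n(\mathcal A^*,P_n)\le V_\kappa(a,g^*)$.*

Since the sequence $P_n$ is arbitrary, part (a), together with part (b) for $\gamma_n=1$, gives the upper bounds of Proposition 1. Part (b) also shows that the algorithm exploits residuals that vanish with $n$, at rates that approach the detection limit $n^{-1/2}$ when $\beta$ is small.

## 6 Examples

**Least squares** Let $y=\theta_0^\top x+\gamma h(x)+\text{noise}$, where $\gamma\ne0$ and $h$ is bounded and non-zero with $E[xh]=0$. The noise is bounded, centered and independent of $x$, with variance $\sigma^2$. Assume that the law of $\xi$ is symmetric about the origin, and let $\Lambda(x)=x^\top J^{-1}x$ be the leverage. Then $a=\sigma\sqrt\Lambda$ and $Ea^2=\sigma^2d$. Both extreme values of $\mathcal R_1$ occur:

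- If $h$ is the quadratic function $\Lambda-d$, Proposition 4(c) applies with $u=(1/(\gamma d),0,\dots,0)^\top$. Hence $\mathcal R_1=\sigma^2d$, however small $\gamma$ is.
- If $E[\sqrt\Lambda\,xh]=0$, Proposition 4(b) gives $\mathcal R_1=\sigma^2(E\sqrt\Lambda)^2$, however large $\gamma$ is. Unweighted least squares then matches the best possible estimator.

The ratio of these two values can approach $d$. To see this, take $\xi$ uniform on the unit ball and multiply it by $M$ with probability $1/M$. Then $E\sqrt\Lambda\to1$ as $M\to\infty$.

**Comparison with importance weights** In the same model, $V^{\rm iw}=\big(E\sqrt{\Lambda(\sigma^2+\gamma^2h^2)}\big)^2$. It increases from $(Ea)^2$ to infinity with $|\gamma|$, while $\mathcal R_1$ does not depend on $\gamma$. Thus, unless $E[ag]=0$, i.i.d. importance sampling is better for small misspecification, and unit weights are better for large misspecification. This reverses the usual trade-off under a given covariate shift, where weights are needed when the misspecification is large [2].

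**Logistic regression** Let $\xi$ be uniform on $[-1,1]$ and let the model be well-specified with $\theta_0=(0,b)^\top$. Then $\mathcal R_1=Ea^2=2$. As $b\to\infty$, we have $J\sim(2b)^{-1}\operatorname{diag}(1,\pi^2/(3b^2))$, and hence

$$(Ea)^2\sim\frac1{2b}\Big(\int_{\mathbb R}\sqrt{\psi''(t)(1+3t^2/\pi^2)}\,dt\Big)^2 .$$

Forbidding weights costs a factor of order $b$, which is unbounded even for $d=2$.

## 7 Conclusion

We have determined the best first-order performance of the ML estimator when the learner selects the data and the weights are bounded or absent. Under full misspecification, the residual lets the learner steer the estimator, and the only cost of unit weights is a balance constraint on the design. Near a well-specified model, this constraint can cancel the entire benefit of active learning.

Our analysis assumes a fixed dimension, bounded labels and an unlimited pool, and for $\kappa>1$ it requires each weight to be chosen before its label is seen. It gives no finite-sample rate for the approach to the optimal constant. Pools of size comparable to $n$ remain open, as does the question of whether the greedy rule of [12] attains Eq. (5).

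## A Proof of Proposition 2

Fix a feasible $u$ and let $\rho=\sqrt{1+\phi(\langle u,g\rangle)}$. We set $\rho=0$ on the null set where this is undefined; almost surely, no point of the pool lies there. The constants $c,C,C_0$ depend on $P$, $u$, $\kappa$ and the model. They do not depend on $n$, on the strategy, or on the radius $\tau$ below.

### A.1 A least favorable family

Let $s(x,y)=\rho(x)a(x)^{-1}J^{-1/2}\varepsilon$. This function is bounded, with $E[s|x]=0$ and $E[\|s\|^2|x]=\rho^2$. For $t\in\mathbb R^{dk}$ with $\|t\|\le\tau$, define

$$P_t(dy|x)=(1+\langle t,s(x,y)\rangle)\,P(dy|x).$$

Given $\delta$, all these laws belong to $\mathcal B(P,\delta)$ when $\tau$ is small. Write $L_t$, $\theta_t$ and $E_t$ for the generalization error, its minimizer, and the expectation over the data under $P_t$.

We have $\nabla\Psi(\theta_t)=\nabla\Psi(\theta_0)+E[\varepsilon\otimes s]\,t$. The map $\chi(t)=J^{1/2}(\theta_t-\theta_0)$ is therefore $C^2$, with Jacobian $J^{-1/2}E[\varepsilon\otimes s]$ at zero. The trace of this matrix is $E[a\rho]$, so

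$$\|\chi(t)\|\le C_0\tau,\qquad|\operatorname{div}\chi(t)-E[a\rho]|\le C\tau. \tag{8}$$

Consider strategies $\mathcal A_n$, and a subsequence along which $\sup_tR_n(\mathcal A_n,P_t)$ has a finite limit $M$. To prove Eq. (4), it suffices to show that $M\ge(E[a\rho])^2-C\tau$ and let $\tau\to0$. All $o(1)$ terms below are along this subsequence, for fixed $\tau$, and uniform in $t$.

### A.2 The estimator forces balance

Convexity and local strong convexity give

$$L_t(\theta)-L_t(\theta_t)\ge c\min(\|\theta-\theta_t\|^2,\|\theta-\theta_t\|).$$

Since $M$ is finite, $E_t\|\hat\theta_n-\theta_t\|=o(1)$, and so $E_t\|\hat\theta_n-\theta_0\|\le C\tau+o(1)$. The optimality condition of Eq. (1) is $\sum_iw_iz_i(\hat\theta_n)=\lambda\hat\theta_n$. As the score is Lipschitz and $w_i\le\kappa$,

$$\Big\|E_t\sum_iw_iz_i(\theta_0)\Big\|\le n(C\tau+o(1)).$$

Given everything that precedes $y_i$, including $x_i$ and $w_i$, the mean of $z_i(\theta_0)$ under $P_t$ is within $C\tau$ of $g(x_i)$. A bound of the same form thus holds for $E_t\sum_iw_ig(x_i)$. Since $\phi(b)\le wb$ for all $w\in[1,\kappa]$, we obtain

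$$E_t\sum_i\rho(x_i)^2\le n+\Big\langle u,E_t\sum_iw_ig(x_i)\Big\rangle\le n(1+C\tau+o(1)). \tag{9}$$

This is the only place where Eq. (1) is used. For $u=0$, Eq. (9) holds for any estimator.

### A.3 Information bound

Let $s_i=s(x_i,y_i)$. The joint law of the pool, the seed and the labels under $P_t$ has density $\prod_i(1+\langle t,s_i\rangle)$ with respect to their law under $P$. Its score $U_n=\sum_is_i/(1+\langle t,s_i\rangle)$ is a sum of martingale differences under $P_t$. By Eq. (9),

$$E_t\|U_n\|^2\le(1+C\tau)\,E_t\sum_i\rho(x_i)^2\le n(1+C\tau+o(1)).$$

Take the prior $\pi(t)\propto(\tau^2-\|t\|^2)_+^2$, for which $I_\pi=\int\|\nabla\pi\|^2/\pi$ is finite. Let $\hat\chi$ be the projection of $J^{1/2}(\hat\theta_n-\theta_0)$ on the centered ball of radius $C_0\tau$. Integration by parts in $t$ gives

$$\int E_t\langle\hat\chi-\chi(t),\,U_n+\nabla\log\pi(t)\rangle\,\pi(t)\,dt=\int\operatorname{div}\chi(t)\,\pi(t)\,dt .$$

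By the Cauchy–Schwarz inequality, Eq. (8) and $E_tU_n=0$,

$$\int E_t\|\hat\chi-\chi(t)\|^2\pi(t)\,dt\ \ge\ \frac{(E[a\rho])^2-C\tau}{n(1+C\tau+o(1))+I_\pi}. \tag{10}$$

On the set $\{\|\theta-\theta_t\|_J\le2C_0\tau\}$ we have $\nabla^2\Psi\succcurlyeq(1-C\tau)J$, and $L_t$ increases along rays from $\theta_t$. Hence

$$2\big[L_t(\hat\theta_n)-L_t(\theta_t)\big]\ge(1-C\tau)\min\big(\|\hat\theta_n-\theta_t\|_J,\,2C_0\tau\big)^2\ge(1-C\tau)\|\hat\chi-\chi(t)\|^2 .$$

With Eq. (10), this gives $M\ge(E[a\rho])^2-C\tau$, which proves Eq. (4).

### A.4 Duality

For a feasible $u$ and a design with $E[vg]=0$, we have $E[q\rho^2]\le E[q+v\langle u,g\rangle]=1$. The Cauchy–Schwarz inequality gives $(E[a\rho])^2\le E[a^2/q]$, and so $(E[a\rho])^2\le V_\kappa$.

Assume now that $\Gamma$ is invertible. For $b\in\mathbb R^{dk}$, let

$$F(b)=\inf\big\{E[a^2/q+q]:\ q\le v\le\kappa q,\ E[vg]=b\big\},$$

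where $q$ is bounded away from zero and infinity but is not normalized. Optimizing over the scale of $(q,v)$ shows that $F(0)=2\sqrt{V_\kappa}$. The function $F$ is convex and non-negative. It is finite everywhere, as we may take $q=v$ equal to $\langle g,\Gamma^{-1}b\rangle$ plus a large constant.

Let $-u$ be a subgradient of $F$ at zero. Then $F(0)\le E[a^2/q+q+v\langle u,g\rangle]$ whenever $q\le v\le\kappa q$. Minimizing over $v$ pointwise gives, for every $q$,

$$2\sqrt{V_\kappa}\le E\big[a^2/q+q\,(1+\phi(\langle u,g\rangle))\big].$$

The right-hand side would be unbounded below in $q$ if $u$ were not feasible. So $u$ is feasible. Taking $q=a/(\rho+\eta)$ and letting $\eta\downarrow0$ yields $\sqrt{V_\kappa}\le E[a\rho]$. ∎

## B Proof of Proposition 3

We construct laws close to $P$ for which the bound of Eq. (4) is close to $W_\kappa$.

### B.1 Choice of a direction

We claim that there is $u\ne0$ such that $\langle u,g\rangle=0$ a.e. and the following holds:

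(∗) If $B\in\mathbb R^{d\times k}$ satisfies $B^\top x=c(x)\,u^\top x$ a.e., with scalars $c(x)\ge0$, then $B=cu$ for a constant $c\ge0$.

Take any non-zero $u$ in the kernel of $\Gamma$.

Suppose first that $u$ has two independent columns $u_1,u_2$, and let $B_1,B_2$ be the corresponding columns of $B$. Then $(B_1^\top x)(u_2^\top x)=(B_2^\top x)(u_1^\top x)$ a.e. Since $\xi$ has a density and both sides are homogeneous, this is an identity between polynomials on $\mathbb R^d$. The linear form $u_1^\top x$ does not divide $u_2^\top x$, so it divides $B_1^\top x$. Thus $c(x)$ is a.e. constant, and (∗) holds.

Suppose next that $u=be^\top$ has rank one. Then $\langle u,g\rangle=(b^\top x)(e^\top r)$, so $e^\top r=0$ a.e., and we may replace $b$ by any non-zero vector. Choose $b$ such that $b^\top x=\xi_1-\xi_1^0$, where $\xi^0$ is an interior point of the support of $\xi$. The hypothesis of (∗) gives $B=b'e^\top$, with $(b'^\top x)(b^\top x)\ge0$ a.e. By continuity this inequality holds near $\xi^0$. Hence $b'^\top x$ vanishes on the hyperplane $\xi_1=\xi_1^0$ near $\xi^0$, and $b'=cb$ with $c\ge0$.

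### B.2 Construction of a residual

Let $f$ be a bounded function with $Ef<0$, which vanishes on $\{\|u^\top x\|\le\eta\}$ for some $\eta>0$. We show that there is a bounded $h:K\to\mathbb R^k$ such that

$$E[xh^\top]=0\qquad\text{and}\qquad x^\top u\,h(x)\ge f(x)\ \text{ a.e.} \tag{11}$$

Let $\mathcal H$ be the convex set of bounded functions that satisfy the inequality. It contains $h_0=f\,u^\top x/\|u^\top x\|^2$, for which equality holds. Suppose that the convex set $\{E[xh^\top]:h\in\mathcal H\}$ does not contain zero. By separation in finite dimension, there is $B\ne0$ with $E[x^\top Bh]\ge0$ for all $h\in\mathcal H$.

Let $\Pi(x)$ be the projection of $B^\top x$ on the ray $\mathbb R_+u^\top x$, and let $h_1(x)=\Pi(x)-B^\top x$. The properties of the projection on a cone give

$$x^\top u\,h_1\ge0,\qquad x^\top B\,h_1=-\|h_1\|^2 .$$

The first relation shows that $h_0+th_1\in\mathcal H$ for all $t\ge0$. The second then forces $h_1=0$ a.e. By (∗), $B=cu$ with $c>0$. Hence $0\le E[x^\top Bh_0]=cEf<0$, a contradiction. This proves Eq. (11).

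### B.3 Choice of $f$

For $\zeta>0$, let $q_\zeta$ be $a$ clipped to the interval $[\zeta/\kappa,\zeta]$, and let

$$f_\zeta=\frac{q_\zeta}{\zeta}\Big(\frac{a^2}{q_\zeta^2}-1\Big).$$

Considering separately $a>\zeta$, $a<\zeta/\kappa$ and the intermediate case gives $1+\phi(f_\zeta)=a^2/q_\zeta^2$, which is bounded away from zero.

The mean $Ef_\zeta$ is continuous in $\zeta$, positive for small $\zeta$ and negative for large $\zeta$. Choose $\zeta$ with $Ef_\zeta=0$, that is, $E[a^2/q_\zeta]=Eq_\zeta$. The design $(q_\zeta,\zeta)/Eq_\zeta$ is allowed in Eq. (3), so

$$W_\kappa\le E[q_\zeta]\,E[a^2/q_\zeta]=\Big(E\Big[a\sqrt{1+\phi(f_\zeta)}\Big]\Big)^2. \tag{12}$$

Now set $f=(f_\zeta-\omega)\mathbf 1\{\|u^\top x\|>\eta\}$. For small $\omega>0$ we have $1+\phi(f)\ge0$. Since $u^\top x\ne0$ a.e., we also have $Ef<0$ once $\eta$ is small enough. Let $h$ satisfy Eq. (11) for this $f$.

### B.4 Perturbation

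For small $\gamma>0$, define

$$P^\gamma(dy|x)=\big(1+\gamma\,h(x)^\top\Sigma(x)^{-1}(y-E[y|x])\big)P(dy|x).$$

This adds $\gamma h$ to the conditional mean. By Eq. (11), $\theta_0$ is unchanged, so $g^\gamma=g+\gamma xh^\top$ and $\langle u/\gamma,g^\gamma\rangle\ge f$ a.e. Since $\phi$ is increasing, $u/\gamma$ is feasible for $P^\gamma$, and Proposition 2 gives

$$\mathcal R_\kappa(P^\gamma)\ge\Big(E\Big[a^\gamma\sqrt{1+\phi(f)}\Big]\Big)^2 .$$

Every ball around $P$ contains a ball around $P^\gamma$ when $\gamma$ is small. Hence $\mathcal R_\kappa(P)\ge\limsup_{\gamma\to0}\mathcal R_\kappa(P^\gamma)$. We let $\gamma$, then $\eta$, then $\omega$ tend to zero, and conclude by dominated convergence and Eq. (12). ∎

## C Proof of Proposition 4

(a) A constant $v$ satisfies $E[vg]=0$, and $q=v=1$ is a design. This gives $V_\kappa\le W_\kappa\le Ea^2$. For every design,

$$E[a^2/q]-(Ea)^2=E\big[(a-qEa)^2/q\big]\ge0 .$$

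A density $q$ is allowed in Eq. (3) exactly when its values are within a factor $\kappa$ of each other, and then $q\le\kappa$. If $a$ has this property a.e., take $q=a/Ea$, modified on a null set. Conversely, if $W_\kappa=(Ea)^2$, a minimizing sequence converges to $a/Ea$ in $L^2$. The property passes to the limit along an a.e. convergent subsequence.

(b) The function $u\mapsto E[a\sqrt{1+\phi(\langle u,g\rangle)}]$ is concave, and zero is interior to its domain. By Proposition 2, $V_\kappa=(Ea)^2$ if and only if zero is a maximizer. This means that every directional derivative at zero,

$$\tfrac12\big(E[a\langle u,g\rangle_+]-\kappa E[a\langle u,g\rangle_-]\big),$$

is non-positive. Both expectations are positive for $u\ne0$, because $\langle u,g\rangle$ is centered and non-zero. For $\kappa=1$ the derivative is $\frac12\langle u,E[ag]\rangle$.

(c) For $\kappa=1$, every feasible $u$ satisfies $E\rho^2=1$, with $\rho$ as in Appendix A. Thus $(E[a\rho])^2\le Ea^2$, with equality if and only if $\rho^2=a^2/Ea^2$ a.e. The claim follows since the maximum in Eq. (5) is attained. ∎

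## D Proof of Proposition 5

The data are generated under $P_n$. A sequence of events is *negligible* if its probability decays faster than every power of $n$. We write $X=\tilde O(b_n)$ if $\|X\|\le b_n(\log n)^C$ outside a negligible event, for some constant $C$. Such bounds are uniform over the $N\le\log n$ cells. By Hoeffding's inequality, a sum of at most $M$ conditionally independent, centered, bounded terms is $\tilde O(\sqrt M)$.

Let $\theta_n$ and $J_n$ be the population estimator and its Hessian under $P_n$, and set

$$G_j=E[z(\theta_n)|K_j],\qquad a_j^2=\operatorname{tr}\big(J_n^{-1}\operatorname{var}(z(\theta_n)|K_j)\big).$$

Then $\sum_jG_j=0$, and $0<c\le a_j\le C$ for large $n$.

We use the following fact. Suppose that a convex function $F$ has Hessian at least $\mu I$ on a ball of radius $\eta$ around $\theta$, and that $\|\nabla F(\theta)\|<\mu\eta$. Then $F$ has a unique minimizer, within distance $\|\nabla F(\theta)\|/\mu$ of $\theta$. Indeed, its radial derivative is positive beyond that distance.

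### D.1 Stratified estimators

Consider a batch with at least $M/(\log n)^C$ points in each cell, where $M\in\{m,n\}$, and condition on the earlier batches. Let $-Z$ be the gradient of Eq. (6) at $\theta_n$. Then $Z$ is centered and $Z=\tilde O(M^{-1/2})$.

The Hessian of Eq. (6) at $\theta_n$ is $J_n+\tilde O(M^{-1/2})$, and its third derivatives are uniformly bounded near $\theta_0(P)$. Outside a negligible event, the Hessian is therefore at least $cI$ on a ball of fixed radius around $\theta_n$. By the fact above and a Taylor expansion of the gradient, the stratified estimator exists and equals

$$\theta_n+J_n^{-1}Z+\tilde O(1/M). \tag{13}$$

### D.2 The first two batches

Applying Eq. (13) to the first batch gives $\bar\theta-\theta_n=\tilde O(m^{-1/2})$. Since the score is Lipschitz,

$$\hat G_j-G_j=\tilde O(m^{-1/2}),\qquad\hat a_j^2-a_j^2=\tilde O(m^{-1/2}). \tag{14}$$

Let $\Omega_n$ be the event on which these bounds hold. It depends only on the first batch, and its complement is negligible.

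The point $q=v=1$ is feasible in Eq. (7). On $\Omega_n$ we thus have $\hat V\le C$, and hence $c/N\le q_j\le N$. So Eq. (13) applies to $\tilde\theta$ with $M=n$. From now on, $Z$ refers to the second batch. Uniformly on $\Omega_n$,

$$n\,E_{\mathcal D}\big[\|Z\|_{J_n^{-1}}^2\,\big|\,\text{first batch}\big]=\frac n{N^2}\sum_j\frac{a_j^2}{n_j}=\hat V+o(1). \tag{15}$$

### D.3 The third batch

Replacing $\theta_n$ by $\tilde\theta$ in a sum of at most $m$ scores changes it by $\tilde O(mn^{-1/2})$, which is $\tilde O(\sqrt m)$. The first batch thus contributes $\tilde O(\sqrt m)$ to $S$. Let $\bar z_j$ be the mean of the second-batch scores $z_i(\tilde\theta)$ in $K_j$. Rounding costs $\tilde O(1)$, so

$$S=\frac{n-2m}{N}\sum_jv_j\bar z_j+\tilde O(\sqrt m).$$

In the importance mode, $v$ is constant and $\sum_j\bar z_j=0$ by the definition of $\tilde\theta$. Hence $S=\tilde O(\sqrt m)$.

In the balanced mode, $\bar z_j=\hat G_j+\tilde O(m^{-1/2})$ and $\sum_jv_j\hat G_j=0$. Hence $S=\tilde O(nm^{-1/2})$, and

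$$\frac1N\sum_j\nu_j^2=\frac{\|S\|^2_{\hat\Gamma^{-1}}}{m^2}=\tilde O\big(n^{1-4\beta}\,n^2m^{-3}\big)=\tilde O(n^{-\beta}).$$

In both modes, therefore, all $|\nu_j|\le1$ outside a negligible event. Conditionally on the first two batches, Hoeffding's inequality and Eq. (14) give

$$\sum_{i\in\text{third batch}}z_i(\tilde\theta)=\frac mN\sum_j(1+\nu_j)G_j+\tilde O(\sqrt m)=\frac mN\sum_j\nu_j\hat G_j+\tilde O(\sqrt m)=-S+\tilde O(\sqrt m).$$

The leftover labels and the penalty contribute $\tilde O(1)$. The gradient at $\tilde\theta$ of the objective in Eq. (1) is thus $\tilde O(\sqrt m)$.

Since $w_i\ge1$, the Hessian of this objective dominates $N\min_jn_j$ times the Hessian of Eq. (6) for the second batch. It is therefore at least $(cn/N)I$ on a ball of fixed radius around $\tilde\theta$. It follows that

$$\hat\theta_n-\tilde\theta=\tilde O(\sqrt m/n)=\tilde O(n^{-1/2-\beta/2}). \tag{16}$$

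### D.4 Expected excess risk

By Eq. (13), Eq. (16) and a Taylor expansion,

$$2n\big[L_{P_n}(\hat\theta_n)-L_{P_n}(\theta_n)\big]=n\|Z\|^2_{J_n^{-1}}+\tilde O(n^{-\beta/2}).$$

On every outcome, strong convexity gives $\|\hat\theta_n\|\le\lambda^{-1}\|\sum_iw_iz_i(0)\|\le Cn$. The excess loss is thus at most $Cn^2$, and negligible events contribute $o(1)$ to $R_n$. With Eq. (15),

$$R_n(\mathcal A^*,P_n)\le E_{\mathcal D}[\hat V\mathbf 1_{\Omega_n}]+o(1). \tag{17}$$

The argument so far also applies with $N=1$, in which case the algorithm is random sampling and $\hat V\to Ea^2+E\|g\|_{J^{-1}}^2$ on $\Omega_n$. This gives the locally uniform upper bound for random sampling used in Section 4.3.

### D.5 Value of the convex problem

We view $\hat a$ and $\hat G$ as step functions on $K$. All limits below are uniform on $\Omega_n$. The number $a_j^2$ is the average over $K_j$ of the function $a^2$ of $P_n$, plus $\operatorname{tr}(J_n^{-1}\operatorname{var}(g_n|K_j))$. Cell averages of a fixed bounded function converge to it in $L^2$, by martingale convergence. Together with $P_n\to P$ and Eq. (14), this shows that $\hat a^2$ is bounded and converges to $a^2$ in $L^1$.

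(a) Take a design $(q,v)$ with $v$ constant. Its cell averages $(\bar q,\bar v)$ are feasible for Eq. (7) in both modes. Since $q$ is bounded below, $E[\hat a^2/\bar q]\to E[a^2/q]$. Hence $\hat V\le W_\kappa(a)+o(1)$.

(b) By Eq. (14) and the assumption on $\gamma_n$, the function $H=\hat G/\gamma_n$ is bounded and converges to $g^*$ in $L^2$. Thus $\hat\Gamma/\gamma_n^2\to E[g^*\otimes g^*]$, and the balanced mode is selected for large $n$.

Take a design $(q,v)$ with $E[vg^*]=0$, and let $(\bar q,\bar v)$ be its cell averages. Then $b=E[\bar vH]\to0$. Define the step function

$$e=\eta-\big\langle H,\,E[H\otimes H]^{-1}b\big\rangle,$$

where $\eta$ is the supremum norm of the second term. Then $0\le e\le2\eta\to0$. Since $EH=0$, we have $Ee=\eta$ and $E[eH]=-b$. The pair $(\bar q+e,\bar v+e)/(1+\eta)$ is therefore feasible for Eq. (7), and its objective converges to $E[a^2/q]$. Hence $\hat V\le V_\kappa(a,g^*)+o(1)$.

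In both cases, Eq. (17) completes the proof. ∎
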